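# Near Convexity for Most Pairs: Almost Convexity, Conjugacy and Sharp Duality

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider Borel functions with domains in the cube $[-1,1]^n$ which satisfy Jensen's inequality, each for one fixed weight, except on a set of pairs of small measure $\varepsilon$. Neither their values nor the sizes of the violations are restricted. We prove that Fenchel duality holds for a sum of $k$ such functions, without a qualification condition, if each conjugate may disregard a set of measure $C\varepsilon^{1/(\min\{k,n\}+1)}$. For $n,k\ge2$ this exponent is optimal. We also treat precompositions with surjective linear operators, and different errors for the different summands. The main tool is a linear inequality for sets. The measure of the pairs at which a set fails to be nearly convex is equivalent to the total depth of the points that it misses, provided that the set fills a fixed fraction of a convex body.

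**Key words:** Fenchel duality, conjugate functions, almost convex sets, nearly convex functions, half-space depth

**AMS subject classification (2020).** 26B25, 49N15, 52A40

## 1 Introduction

How much convexity does Fenchel's duality theorem need? Boţ, Grad and Wanka [5] compared two weakenings of it. A set is *nearly convex* if it is closed under $(x,y)\mapsto\alpha x+(1-\alpha)y$ for one $\alpha\in\,]0,1[$, a notion studied by Aleman [1]. It is *almost convex* if its closure is convex and it contains the relative interior of this closure. Functions are classified by their epigraphs. In [5] the classical conjugacy formulae (cf. [16]) are proved for almost convex functions. They then follow for nearly convex functions whose epigraphs have non-empty relative interiors, because such functions are almost convex.

That argument, like the later calculus in [11] and [18], needs exact hypotheses. We ask what remains when the inequality defining near convexity is known only for most pairs of points. Kuczma [12] showed that a function satisfying the midpoint inequality for almost all pairs is almost everywhere equal to one satisfying it for all pairs. Errors of uniformly bounded size were studied in [6] and, together with negligible exceptional sets, in [8]. Here the errors have arbitrary size and occur on a set of positive measure. Such a function may differ from every convex function on a fixed fraction of its domain (Example 2), so duality cannot be obtained by repairing the function on a small set.

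Our first result, Theorem 1, makes the passage from near to almost convexity quantitative, with no loss in the exponent. Let $N_\alpha(X)$ be the measure of the pairs in $X\times X$ whose $\alpha$-combination is outside $X$. If $X$ fills a fixed fraction of a convex body, then $N_\alpha(X)$ is comparable to the integral of the half-space depth over the complement of $X$. A one-sided version holds for every set of finite positive measure. It follows that, in fixed dimension, the quantities $N_\alpha(X)$ for any two fixed weights are comparable.

Our second result, Theorem 2, is a duality theorem for sums $f_1+f_2\circ A_2+\dots+f_k\circ A_k$ of Borel functions with domains in cubes, where the operators are surjective. Every affine minorant of the sum splits into affine functions which minorize the summands outside small sets. For two functions violating Jensen's inequality on sets of pairs of small measure $\varepsilon$, exceptional sets of measure $C\varepsilon^{1/3}$ suffice. Only the constant $C$ depends on the dimension and the weights. In general the exponent is $1/(\rho+1)$, where $\rho$ is a rank determined by the operators. Theorem 3 shows that it is optimal for $n,k\ge2$, even if all the functions are finite on their cubes and all but one are convex.

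The closest quantitative results known to us are the stability theorems for the Brunn–Minkowski inequality of Figalli and Jerison [7] and of van Hintum, Spink and Tiba [10]. They assume that the whole set $\alpha X+(1-\alpha)X$ is small, and so allow no exceptional pairs. We use [10] for a first coarse approximation. Random pairs are also used to test convexity in [4] and [15], where the concern is the dependence on the dimension. We do not study that dependence. We know of no earlier result of the form of Theorem 1 or Theorem 2.

Section 2 collects notation and geometric lemmas. Section 3 compares near and almost convexity, and Section 4 deals with conjugacy and duality. Conclusions and references follow.

## 2 Preliminaries

All sets and functions are Borel, and functions take values in $\mathbb R\cup\{+\infty\}$. We write $|X|$ for the Lebesgue measure of $X$, $\|\cdot\|$ for the Euclidean norm, $\delta_X$ for the indicator function and $t_+=\max\{t,0\}$. A *convex body* is a compact convex set with non-empty interior, and *symmetric* means symmetric about the origin. Unless stated otherwise, the constants $c,C>0$ depend only on the dimensions, the weights and, in Section 4, the operators. They may change from line to line.

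**Definition 1.** *For $\alpha\in[0,1]$, the* defects *of a set $X\subseteq\mathbb R^n$ and of a function $f$ on $\mathbb R^n$ are*
$$N_\alpha(X)=\big|\{(x,y)\in X\times X:\alpha x+(1-\alpha)y\notin X\}\big|,$$
$$N_\alpha(f)=\big|\{(x,y)\in(\operatorname{dom}f)^2:f(\alpha x+(1-\alpha)y)>\alpha f(x)+(1-\alpha)f(y)\}\big|.$$

Clearly $N_\alpha(\delta_X)=N_\alpha(X)$, and $N_\alpha(\{f\le\ell\})\le N_\alpha(f)$ for every affine function $\ell$.

**Definition 2.** (cf. [14]) *Let $0<|X|<\infty$. The* depth *of $z\in\mathbb R^n$ is*
$$d_X(z)=\inf\{|X\cap H|:H\text{ is a closed half-space containing }z\}.$$
*For $m>0$ we put $D_m=D_m(X)=\{z:d_X(z)\ge m\}$.*

Each $D_m$ is compact and convex, and may be empty.

*Remark 1.* The set $\{d_X>0\}$ is the interior of the smallest closed convex set containing almost all of $X$. Hence $\int_{\mathbb R^n\setminus X}d_X$ vanishes exactly when $X$ differs from an almost convex set by a null set. This integral measures the failure of almost convexity, each missing point being weighted by its depth.

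**Definition 3.** ([13]) *For a convex body $K$ and $z\in K$, the* centred Macbeath region *is $M_K(z)=\{\xi:z+\xi\in K,\ z-\xi\in K\}$. We write $u_K(z)=|M_K(z)|$.*

We also use the function $w_K(x)=|\operatorname{conv}(K\cup\{x\})\setminus K|$ and the following known results.

**(A)** ([10], Theorem 1.3) There are $c_n,C_n>0$ with this property. If $A\subseteq\mathbb R^n$ is compact, $|A|>0$, $\nu\in[1/3,2/3]$ and $\Delta:=|(\nu A+(1-\nu)A)\setminus A|\le c_n|A|$, then $|\operatorname{conv}(A)\setminus A|\le C_n\Delta$. The case $n=1$ follows by considering $A\times[0,1]$.

**(B)** (cf. [17]) Let $h_K$ be the support function and $S_K$ the surface area measure of a convex body $K$. For every convex body $P$, Minkowski's first inequality states that
$$\Big(\frac1n\int h_P\,dS_K\Big)^n\ge|K|^{n-1}|P|,$$
and $\frac1n\int h_K\,dS_K=|K|$. Moreover,
$$w_K(x)=\frac1n\int(x^Te-h_K(e))_+\,dS_K(e).$$
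For polytopes this is the decomposition into pyramids over the facets visible from $x$. The general case follows by approximation.

**(C)** (cf. [17]) A convex body $K$ is contained in a simplex of volume at most $n^n|K|$. If its centroid is $0$, then $-K\subseteq nK$.

The next lemma is a version of the classical comparison between caps and Macbeath regions (cf. [3]).

**Lemma 1.** *If $K$ is a convex body and $z\in\operatorname{int}K$, there is a closed half-space $H$ with*
$$z+M_K(z)\subseteq K\cap H\subseteq z+3nM_K(z).$$

*Proof.* Take $z=0$. The gauge of $M_K(0)$ at $\xi$ is the maximum of $|v^T\xi|$ over $v$ in the polar body $K^\circ$. Choose $v_1,\dots,v_n\in K^\circ$ maximizing $|\det(v_1,\dots,v_n)|$. By Cramer's rule each $v\in K^\circ$ is a combination of them with coefficients in $[-1,1]$. So the gauge is at most $\sum_j|v_j^T\xi|$.

The half-space $H=\{\xi:\sum_jv_j^T\xi\ge-n\}$ contains $M_K(0)$. For $\xi\in K\cap H$ we have
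$$\sum_j|v_j^T\xi|=2\sum_j(v_j^T\xi)_+-\sum_jv_j^T\xi\le3n.\qquad\square$$

**Lemma 2.** *Let $0<|X|<\infty$ and $\gamma=\big(2(n+1)^2(3n^2)^n\big)^{-1}$. If $z\in D_m$, then $z\in\operatorname{int}D_{\gamma m}$ and $u_{D_{\gamma m}}(z)\ge\gamma m$.*

*Proof.* Put $D=D_{\gamma m}$. We first show that any convex set $Z$ disjoint from $D$ satisfies $|X\cap Z|\le(n+1)\gamma m$. By inner regularity we may assume $Z$ compact. Each of its points lies in an open half-space meeting $X$ in measure less than $\gamma m$. By Helly's theorem, $n+1$ of these half-spaces cover $Z$, which gives the bound.

Let $H$ be a closed half-space containing $z$, and let $\Sigma$ be a simplex containing $D\cap H$. Then $H\setminus\Sigma$ is a union of $n+1$ convex sets disjoint from $D$. Therefore
$$m\le|X\cap H|\le|\Sigma|+(n+1)^2\gamma m\le|\Sigma|+m/2.$$
If $D\cap H$ had empty interior, $|\Sigma|$ could be arbitrarily small. So (C) applies and gives $|D\cap H|\ge m/(2n^n)$. As this holds for every such $H$, we get $z\in\operatorname{int}D$. Lemma 1 then gives $(3n)^nu_D(z)\ge m/(2n^n)$. □

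**Lemma 3.** *For convex bodies $K\subseteq P$ one has*
$$\big|\{z\in\operatorname{int}K:u_K(z)<2^{-n-1}u_P(z)\}\big|\le4\cdot3^n\,|P\setminus K|.$$

*Proof.* Put $E_z=\frac12M_P(z)$. If $|(z+E_z)\setminus K|\le|E_z|/4$, then $z\pm\xi\in K$ for at least half of the points $\xi\in E_z$, so $u_K(z)\ge2^{-n-1}u_P(z)$. Every $z$ in the set under consideration therefore satisfies
$$\frac14\le\int_{P\setminus K}\frac{\mathbf 1_{E_z}(y-z)}{|E_z|}\,dy.$$

Fix $y$ and suppose that $\xi=y-z\in E_z$, that is, $z\pm2\xi\in P$. Then $y\pm\xi\in P$, so $z\in y+M_P(y)$. Also $z=\frac23y+\frac13(z-2\xi)$, so $M_P(z)\supseteq\frac23M_P(y)$ and $|E_z|\ge3^{-n}u_P(y)$. Thus the integral of the integrand with respect to $z$ is at most $3^n$. Fubini's theorem concludes the proof. □

## 3 Properties of the sets with small defect

Throughout this section $\alpha\in\,]0,1[$ and $\beta=1-\alpha$.

**Theorem 1.** *There is $C=C(n,\alpha)$ such that every $X\subseteq\mathbb R^n$ with $0<|X|<\infty$ satisfies*
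$$\int_{\mathbb R^n\setminus X}\Big(d_X(z)-C\,\frac{N_\alpha(X)}{|X|}\Big)_+dz\le C\,N_\alpha(X).\tag1$$
*If moreover $X$ is contained in a convex body $\Omega$, then*
$$\frac1C\,N_\alpha(X)\le\int_{\mathbb R^n\setminus X}d_X(z)\,dz\le C\,\frac{|\Omega|}{|X|}\,N_\alpha(X).\tag2$$

The proof compares $X$ with a convex body chosen by optimization. Optimality will force every cap of this body to be almost full of points of $X$, and every enlargement of it to contain a fixed proportion of points outside $X$. We need three more lemmas.

Let $W$ be the smallest subset of $[0,1]$ which contains $0$ and $1$ and is closed under $(s,t)\mapsto\alpha s+\beta t$. Its closure is convex ([1]), so $W$ is dense in $[0,1]$. Iterated weights of this kind are also used in [10]. We put
$$b_s(x)=|\{y\in X:sx+(1-s)y\notin X\}|,\qquad\text{so that}\qquad\int_Xb_s=N_s(X).$$

**Lemma 4.** *For each $s\in W$ there is $C_s=C_s(n,\alpha)$ such that $N_s(X)\le C_sN_\alpha(X)$ for all $X$.*

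*Proof.* We have $N_0=N_1=0$. For $s\ne t$, the map $(x,y)\mapsto(sx+(1-s)y,\,tx+(1-t)y)$ multiplies measures by $|s-t|^n$. Hence
$$N_{\alpha s+\beta t}(X)\le N_s(X)+N_t(X)+|s-t|^{-n}N_\alpha(X),$$
and the statement follows by induction. □

**Lemma 5.** *For each $\sigma>0$ there is $\varepsilon_0=\varepsilon_0(n,\alpha,\sigma)>0$ with this property. If $|X|=1$ and $N_\alpha(X)\le\varepsilon_0$, then $|X\triangle P|\le\sigma$ for some convex body $P$.*

*Proof.* Fix $t\in W\cap[2/5,1/2]$ and take $s\in W\cap[3/4,1[$. Put $\omega=(1-s)(1-t)$ and $\nu=t/(1-\omega)\in[1/3,2/3]$. In this proof $C$ may depend on $s$ and $t$. By Lemma 4 and Markov's inequality there is a compact set $A\subseteq X$ with $|A|\ge1-C\sqrt{\varepsilon_0}$ on which $b_s,b_t\le\sqrt{\varepsilon_0}$.

For $x,x'\in A$ and $p=\nu x'+(1-\nu)x$ we have
$$(1-\omega)p+\omega y=tx'+(1-t)\big(sx+(1-s)y\big).$$
This point belongs to $X$ for all $y\in X$ outside a set of measure at most $b_s(x)+(1-s)^{-n}b_t(x')\le C\sqrt{\varepsilon_0}$. On the other hand,
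$$\int_{\mathbb R^n}|\{y\in X:(1-\omega)p+\omega y\in X\}|\,dp=(1-\omega)^{-n}.$$
Consequently $|\nu A+(1-\nu)A|\le(1-\omega)^{-n}(1-C\sqrt{\varepsilon_0})^{-1}$. Choose first $s$ close to $1$ and then $\varepsilon_0$ small. By (A), the body $P=\operatorname{conv}A$ has the required property. □

The next lemma shows that finitely many weights reach almost all of an enlargement of a convex body, starting from points whose Macbeath regions are long in the relevant direction.

**Lemma 6.** *Let $K$ be a convex body containing $0$. Let $T>1$, $\delta\in\,]0,1[$ and $\kappa=\delta^2/(3T)$. Let $S\subseteq\,]0,1[$ meet every closed subinterval of $[0,1]$ of length $\kappa$. For $x\in TK\setminus K$ put $\Gamma_x=\operatorname{conv}(K\cup\{x\})\setminus K$. Then every $z\in\Gamma_x$ outside a set of measure at most $(n+1)\delta\,w_K(x)$ can be written as*
$$z=sx+(1-s)y,\qquad s\in S,\quad y\in K,\quad\kappa(x-y)\in M_K(y).$$

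*Proof.* Put $I(z)=\{s\in[0,1]:z\in sx+(1-s)K\}$. The graph $\{(z,s):s\in I(z)\}$ is compact and convex.

Let $z\in\Gamma_x$ and write $z=s'x+(1-s')y'$ with $y'\in K$. Then $z-s'x\in K$. So the line $z+\mathbb Rx$, oriented by $x$, meets $K$ before $z$, and it meets $\Gamma_x$ in a segment $]z^-,z^+]$ with $z^-\in K$.

Write $z^+=s_0x+(1-s_0)y_0$ with $y_0\in K$. The point $(s_0/T)x+(1-s_0)y_0$ belongs to $K$ and to the same line. Hence
$$z^-=s_1x+(1-s_0)y_0\quad\text{with}\quad s_0/T\le s_1<s_0.$$
Since $\frac{1-s_0}{1-s_1}y_0\in K$, both $0$ and $s_1$ belong to $I(z^-)$. Writing $z=\tau z^-+(1-\tau)z^+$ and using the convexity of the graph, we obtain
$$I(z)\supseteq\big[(1-\tau)s_0,\ (1-\tau)s_0+\tau s_1\big].\tag3$$

We discard two sets. The first consists of the points with $\tau<\delta$. By Fubini's theorem it has measure $\delta w_K(x)$.

The second consists of the points with $\min I(z)\le\delta$. To bound its measure, let $z=\delta x+(1-\delta)z_1$ with $z_1\in\Gamma_x$. Suppose that $z=sx+(1-s)y$ with $s\le\delta$ and $y\in K$. Then $y\in[x,z_1]$. As $z_1$ lies between $x$ and a point of $K$, this forces $z_1\in K$, which is false. So $\delta x+(1-\delta)\Gamma_x$ is contained in $\Gamma_x$ and avoids the second set. That set therefore has measure at most $(1-(1-\delta)^n)w_K(x)\le n\delta w_K(x)$.

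For the remaining points, (3) gives $s_0>\delta$ and shows that $I(z)$ has length at least $\delta^2/T=3\kappa$. In particular $z\ne x$, so $1\notin I(z)$. Choose $s\in S$ with $[s-\kappa,s+\kappa]\subseteq I(z)$. The points $y(r)=x+(z-x)/(1-r)$ belong to $K$ for $r\in I(z)$. With $y=y(s)$ we have
$$y(s\pm\kappa)=y\pm\frac{\kappa}{1-s\mp\kappa}\,(y-x).$$
Both denominators lie in $]0,1]$, so $y\pm\kappa(y-x)\in K$. □

**Proposition 1.** *Let $T=(n+1)/\alpha$. There are $\varepsilon_0,C>0$ with this property. If $|X|=1$ and $\varepsilon:=N_\alpha(X)\le\varepsilon_0$, then, after a translation of $X$, there is a convex body $K$ containing $0$ with $1/2\le|K|\le2$ and*
$$\int_{K\setminus X}u_K\le2\varepsilon,\qquad|X\setminus TK|\le2\varepsilon,\qquad\int_{X\cap TK}w_K\le C\varepsilon.\tag4$$

*Proof.* Let $\theta=\big(2(3n)^n(\alpha^{-n}+\beta^{-n})\big)^{-1}$. On the compact convex sets, the empty set included, consider
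$$\Phi(K)=\theta|K|-|K\setminus X|=\theta-\theta|X\setminus K|-(1-\theta)|K\setminus X|.$$
This is an excess mass functional of the kind used in statistics by Hartigan [9].

Take $\varepsilon_0$ and $P$ from Lemma 5 with $\sigma=\theta\beta^n/4$. Then $\Phi(P)\ge\theta-\sigma$, so each $K$ with $\Phi(K)\ge\Phi(P)$ satisfies
$$|X\triangle K|\le\beta^n/4.\tag5$$
These bodies have volume at most $2$ and meet a fixed ball in measure at least $1/2$. Hence they are uniformly bounded. By Blaschke's selection theorem $\Phi$ has a maximizer $K$, and it satisfies (5). Translate its centroid to $0$.

Comparing $K$ with $\operatorname{cl}(K\setminus H)$ and with $\operatorname{conv}(K\cup\{x\})$, we obtain
$$|(K\cap H)\setminus X|\le\theta|K\cap H|,\qquad|\Gamma_x\setminus X|\ge\theta\,w_K(x)\tag6$$
for all closed half-spaces $H$ and all $x\notin K$.

*First inequality.* The substitution $x=z+\beta\xi$, $y=z-\alpha\xi$ preserves measure. Therefore
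$$N_\alpha(X)=\int_{\mathbb R^n\setminus X}\big|\{\xi:z+\beta\xi\in X,\ z-\alpha\xi\in X\}\big|\,dz.\tag7$$
For $z\in\operatorname{int}K$, Lemma 1 and (6) give $|(z+M_K(z))\setminus X|\le\theta(3n)^nu_K(z)$. By the choice of $\theta$, both $z+\beta\xi$ and $z-\alpha\xi$ are in $X$ for at least half of the points $\xi\in M_K(z)$. So the integrand in (7) is at least $u_K(z)/2$.

*Second inequality.* If $y\in K$ and $\alpha x+\beta y\in K$, then $\alpha x\in K-\beta K\subseteq(n+1)K$ by (C). So for $x\notin TK$ the set $\alpha x+\beta K$ misses $K$. By (5),
$$b_\alpha(x)\ge|K\cap X|-\beta^{-n}|X\setminus K|\ge1/2.$$
Now integrate over $X\setminus TK$.

*Third inequality.* Apply Lemma 6 with $\delta=\theta/(2(n+1))$ and a finite set $S\subseteq W$ depending only on $n$ and $\alpha$. Let $x\in(X\cap TK)\setminus K$. In the representation of a point of $\Gamma_x\setminus X$, either $y\in X$ or $y\in K\setminus X$. Hence (6) gives
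$$\theta w_K(x)\le\frac\theta2w_K(x)+\sum_{s\in S}\Big(b_s(x)+\big|\{y\in K\setminus X:\kappa(x-y)\in M_K(y)\}\big|\Big).$$
Integrate in $x$, noting that $w_K=0$ on $K$. By Fubini's theorem,
$$\frac\theta2\int_{X\cap TK}w_K\le\sum_{s\in S}\Big(N_s(X)+\kappa^{-n}\int_{K\setminus X}u_K\Big).$$
By Lemma 4 and the first inequality, the right-hand side is at most $C\varepsilon$. □

*Proof of Theorem 1.* Inequality (1) is invariant under scaling and translation. Assume $|X|=1$ and put $\varepsilon=N_\alpha(X)$. If $\varepsilon>\varepsilon_0$, the integrand in (1) vanishes once $C\ge1/\varepsilon_0$. Otherwise take $K$ from Proposition 1 and put
$$X'=X\cap TK,\qquad P_m=\operatorname{conv}(K\cup D_m),\qquad g_m=h_{P_m}-h_K.$$

We first estimate $|P_m\setminus K|$. Let $e$ be a unit vector, $t\ge0$ and $m>4\varepsilon$. If $g_m(e)>t$, then the open half-space $\{x:x^Te>h_K(e)+t\}$ meets $D_m$. It therefore meets $X$ in measure at least $m$ and, by (4), meets $X'$ in measure at least $m/2$. So the set of such $m$ has length at most $2|\{x\in X':x^Te-h_K(e)>t\}|$. Integration in $t$ gives
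$$\int_{4\varepsilon}^\infty g_m(e)\,dm\le2\int_{X'}(x^Te-h_K(e))_+\,dx.$$

Put $G(m)=\frac1n\int g_m\,dS_K$. By (B) and (4),
$$\int_{4\varepsilon}^\infty G(m)\,dm\le2\int_{X'}w_K\le C_1\varepsilon$$
for a constant $C_1$. As $G$ is non-increasing, $G(m)\le1$ for $m>m_0:=(4+C_1)\varepsilon$. For these $m$, Minkowski's inequality gives
$$|P_m\setminus K|\le|K|\Big(\big(1+G(m)/|K|\big)^n-1\Big)\le C\,G(m).$$
Thus
$$\int_{m_0}^\infty|P_m\setminus K|\,dm\le C\varepsilon.\tag8$$

Now let $z\in D_m\setminus X$ and $P=P_{\gamma m}$. By Lemma 2 we have $z\in P$ and $u_P(z)\ge\gamma m$. So $z$ lies in $P\setminus\operatorname{int}K$, or in the set of Lemma 3, or in $K\setminus X$ with $u_K(z)\ge2^{-n-1}\gamma m$. Hence
$$|D_m\setminus X|\le(1+4\cdot3^n)|P_{\gamma m}\setminus K|+\big|\{z\in K\setminus X:u_K(z)\ge2^{-n-1}\gamma m\}\big|.$$
Integrating over $m>m_0/\gamma$ and using (8) and (4), we get
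$$\int_{\mathbb R^n\setminus X}(d_X-m_0/\gamma)_+=\int_{m_0/\gamma}^\infty|D_m\setminus X|\,dm\le C\varepsilon.$$
This proves (1).

The upper bound in (2) follows from (1), because $d_X$ vanishes outside $\Omega$. For the lower bound, note that a half-space containing $z$ contains one of the points $z+\beta\xi$ and $z-\alpha\xi$. So the integrand in (7) is at most $(\alpha^{-n}+\beta^{-n})d_X(z)$. □

*Example 1.* The factor $|\Omega|/|X|$ in (2) is needed. Let $X=[0,1]\cup[R,R+t]$ with $R>2$ and $0<t<1$. Then $N_\alpha(X)\le2t$, while $d_X=t$ on $]1,R[$.

The next consequence needs no boundedness assumption.

**Corollary 1.** *For any $\alpha,\alpha'\in\,]0,1[$ there is $C=C(n,\alpha,\alpha')$ such that $N_{\alpha'}(X)\le CN_\alpha(X)$ for all $X\subseteq\mathbb R^n$ of finite measure.*

*Proof.* We may assume that $|X|=1$ and $\varepsilon=N_\alpha(X)\le\varepsilon_0$. The pairs having a point outside $TK$ have measure at most $4\varepsilon$. The other pairs have their $\alpha'$-combination in $TK$. By the last step of the previous proof, applied with $\alpha'$, they contribute at most $C\int_{TK\setminus X}d_X$. Since $|TK|\le2T^n$, this is at most $C\varepsilon$ by (1). □

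*Remark 2.* Example 2 of [5] shows that a product of nearly convex sets with different constants need not be nearly convex. For the defects this obstruction disappears. For sets $X,Y$ of finite measure, Corollary 1 gives
$$N_\alpha(X\times Y)\le|Y|^2N_\alpha(X)+C|X|^2N_{\alpha'}(Y).$$

## 4 Conjugacy and Fenchel duality for functions with small defect

We begin by showing that a function with small defect need not agree with a convex function on most of its domain.

*Example 2.* On $[-1,1]^n$ let $f(x)=\|x\|^2+4r^2\sin(x_1/r)$, with $r>0$ small. A violating pair satisfies $\alpha(1-\alpha)\|x-y\|^2\le8r^2$, so $N_\alpha(f)\le Cr^n$. However, $f$ is strictly concave in $x_1$ on slabs which fill about a third of the cube. On each segment in the direction $x_1$ inside such a slab, a convex function agrees with $f$ at no more than two points.

The classical conjugate $f^*(q)=\sup_y\{q^Ty-f(y)\}$ is sensitive to a single value of $f$, which the defect cannot detect. We therefore allow the supremum to disregard a small set.

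**Definition 4.** *For $\eta\ge0$, the* $\eta$-conjugate *of $f$ is*
$$f^*_\eta(q)=\inf\big\{t\in\mathbb R:|\{y:q^Ty-f(y)>t\}|\le\eta\big\}.$$

Thus $f_\eta^*\le f_0^*\le f^*$, and $f_0^*$ is the conjugate formed with the essential supremum. If $\operatorname{dom}f$ is bounded and $\eta>0$, then $f^*_\eta<+\infty$.

Fix weights $\alpha_1,\dots,\alpha_k\in\,]0,1[$ and surjective linear operators $A_i:\mathbb R^n\to\mathbb R^{n_i}$, where $n_i\ge1$ and $A_1$ is the identity. Put $Q_i=[-1,1]^{n_i}$.

**Definition 5.** *A non-empty set $I\subseteq\{1,\dots,k\}$ is* independent *if there are $a_i\in\mathbb R^{n_i}$ such that the vectors $A_i^*a_i$, $i\in I$, are linearly independent. We denote by $\rho$ the largest cardinality of such a set. For $\eta=(\eta_1,\dots,\eta_k)\in\,]0,1]^k$ we put*
$$\Pi(\eta)=\min\Big\{\prod_{i\in I}\eta_i:I\text{ is independent}\Big\}.$$

Singletons are independent, so $\Pi(\eta)\le\eta_i$ for each $i$. If all the operators are the identity, then $\rho=\min\{k,n\}$ and $\Pi(\eta)$ is the product of the $\rho$ smallest numbers $\eta_i$.

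**Theorem 2.** *There is $c_0>0$, depending only on the operators and the weights, with the following property. Let $\eta\in\,]0,1]^k$, and let the functions $f_i$ on $\mathbb R^{n_i}$ satisfy*
$$\operatorname{dom}f_i\subseteq Q_i,\qquad N_{\alpha_i}(f_i)\le c_0\,\eta_i\,\Pi(\eta),\qquad i=1,\dots,k.\tag9$$
*Put $F=\sum_if_i\circ A_i$. If $\ell$ is affine and $\ell\le F$ almost everywhere, then there are affine functions $\ell_i$ on $\mathbb R^{n_i}$ such that*
$$\sum_{i=1}^k\ell_i\circ A_i=\ell\qquad\text{and}\qquad|\{f_i<\ell_i\}|\le\eta_i,\quad i=1,\dots,k.$$

In particular, if all the defects are at most $\varepsilon\in\,]0,c_0]$, one may take $\eta_i=(\varepsilon/c_0)^{1/(\rho+1)}$ for every $i$.

To apply Theorem 1 we need a sublevel set in which a given point is deep. The following lemma provides one. It is related to the centre point theorem for regression depth, which is also proved by a fixed point argument in [2].

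**Lemma 7.** *Let $f$ be a function on $\mathbb R^n$ with bounded domain, and let $x_0\in\mathbb R^n$, $r\in\mathbb R$ and $m>0$. Suppose that $|\{f\le\lambda\}|\ge(n+1)m$ for every affine function $\lambda$ with $\lambda(x_0)=r$. Then one of these functions satisfies $d_{\{f\le\lambda\}}(x_0)\ge m$.*

*Proof.* Assume $x_0=0$ and $r=0$. Put $X_q=\{y:f(y)\le q^Ty\}$ and, for unit vectors $e$,
$$U_e=\big\{q:|X_q\cap\{y:e^Ty\ge0\}|<m\big\}.$$
These sets are open, since $q_j\to q$ implies $\limsup_jX_{q_j}\subseteq X_q$. Suppose that the statement fails. Then they cover $\mathbb R^n$.

For every $q$ we have
$$0\notin\operatorname{conv}\{e:q\in U_e\}.\tag{10}$$
Otherwise, by Carathéodory's theorem, at most $n+1$ of the corresponding half-spaces would cover $\mathbb R^n$, which gives $|X_q|<(n+1)m$.

For any $L>0$, the set $X_q\cap\{y:q^Ty\le0\}$ is contained in
$$\{f\le-L\}\cup\{y\in\operatorname{dom}f:-L\le q^Ty\le0\}.$$
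Choose first $L$ and then $R$ large. We find that $q\in U_{-q/R}$ whenever $\|q\|=R$.

On the closed ball of radius $R$, take a finite partition of unity $(\psi_j)$ subordinate to sets $U_{e_j}$, and put $V=\sum_j\psi_je_j$. By (10), $V$ does not vanish. By Brouwer's theorem the map $q\mapsto RV(q)/\|V(q)\|$ has a fixed point $q$. At this point $0$ is a convex combination of $V(q)$ and $-q/R$, which contradicts (10). □

**Proposition 2.** *Assume the hypotheses of Lemma 7, with $\operatorname{dom}f\subseteq[-1,1]^n$ and $N_\alpha(f)\le cm^2$, where $c=c(n,\alpha)$ is small enough. Then there is a symmetric convex body $M\subseteq[-1,1]^n$ with $|M|\ge\gamma m$ and*
$$\big|\{\xi\in M:f(x_0+\xi)+f(x_0-\xi)>2r\}\big|\le C\,N_\alpha(f)/m.$$

*Proof.* Take $\lambda$ from Lemma 7. Put $X=\{f\le\lambda\}$, $D=D_{\gamma m}(X)$ and $M=M_D(x_0)$. Lemma 2 gives $|M|\ge\gamma m$. Since $D\subseteq[-1,1]^n$, we also have $M\subseteq[-1,1]^n$.

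We have $|X|\ge m$ and $N_\alpha(X)\le N_\alpha(f)\le cm^2$. For small $c$ the integrand in (1) is therefore at least $\gamma m/2$ on $D\setminus X$. Hence $|D\setminus X|\le CN_\alpha(f)/m$. So both points $x_0\pm\xi$ lie in $X$ for all $\xi\in M$ outside a set of measure at most $2|D\setminus X|$. For these $\xi$,
$$f(x_0+\xi)+f(x_0-\xi)\le\lambda(x_0+\xi)+\lambda(x_0-\xi)=2r.\qquad\square$$

**Lemma 8.** *Let $M_i\subseteq Q_i$ be symmetric convex bodies and $J=\bigcap_iA_i^{-1}(M_i)$. Then $|J|\ge c\prod_{i\in I}|M_i|$ for some independent set $I$.*

*Proof.* By John's theorem, $M_i$ contains a box $\{y:|e_{ij}^Ty|\le t_{ij},\ j=1,\dots,n_i\}$, where the $e_{ij}$ are orthonormal, $0<t_{ij}\le1$ and $\prod_jt_{ij}\ge c|M_i|$. The vectors $v_{ij}=A_i^*e_{ij}/t_{ij}$ span $\mathbb R^n$, because $A_1$ is the identity.

Select $n$ of them with maximal absolute determinant $\Delta$. Each $v_{ij}$ is a combination of the selected vectors with coefficients in $[-1,1]$. So $J$ contains all $\xi$ with $|v^T\xi|\le1/n$ for each selected $v$, and $|J|\ge(2/n)^n/\Delta$.

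The indices $i$ occurring in the selection form an independent set $I$. By Hadamard's inequality and $t_{ij}\le1$,
$$\Delta\le C\prod_{i\in I}\prod_{j}t_{ij}^{-1}\le C\prod_{i\in I}|M_i|^{-1}.\qquad\square$$

*Proof of Theorem 2.* Put $m_i=\eta_i/(2(n+1)^2)$. Let $\mathcal L_i$ be the set of affine functions $\lambda$ on $\mathbb R^{n_i}$ with $|\{f_i\le\lambda\}|<(n_i+1)m_i$. It contains all sufficiently negative constants. Fix $\delta>0$.

*Step 1.* We show that for each $x\in Q_1$ there are $\lambda_i\in\mathcal L_i$ with
$$\sum_i\lambda_i(A_ix)>\ell(x)-\delta.$$
Suppose not. Then the numbers
$$r_i=\sup\{\lambda(A_ix):\lambda\in\mathcal L_i\}+\delta/(2k)$$
are finite and $\sum_ir_i<\ell(x)$. No member of $\mathcal L_i$ takes the value $r_i$ at $A_ix$. Moreover, $N_{\alpha_i}(f_i)\le c_0\eta_i^2$ by (9).

For small $c_0$, Proposition 2 therefore applies to $f_i$ at $A_ix$. It yields symmetric convex bodies $M_i\subseteq Q_i$ with $|M_i|\ge c\eta_i$, and sets $B_i\subseteq M_i$ with
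$$|B_i|\le CN_{\alpha_i}(f_i)/\eta_i\le Cc_0\Pi(\eta),$$
such that
$$f_i(A_ix+\zeta)+f_i(A_ix-\zeta)\le2r_i\qquad\forall\zeta\in M_i\setminus B_i.$$

By Lemma 8, the set $J=\bigcap_iA_i^{-1}(M_i)\subseteq Q_1$ has measure at least $c\Pi(\eta)$. By surjectivity, $|Q_1\cap A_i^{-1}(B_i)|\le C|B_i|$. So, for small $c_0$, the set $J\setminus\bigcup_iA_i^{-1}(B_i)$ has positive measure. For almost every $\xi$ in it,
$$2\ell(x)=\ell(x+\xi)+\ell(x-\xi)\le F(x+\xi)+F(x-\xi)\le2\sum_ir_i<2\ell(x),$$
which is impossible.

*Step 2.* By Step 1, the open half-spaces or whole spaces $\{\sum_i\lambda_i\circ A_i>\ell-\delta\}$, with $\lambda_i\in\mathcal L_i$, cover $Q_1$. By Helly's theorem at most $n+1$ of them suffice. By the minimax theorem, a convex combination $(\bar\lambda_1,\dots,\bar\lambda_k)$ of the corresponding tuples satisfies $\sum_i\bar\lambda_i\circ A_i>\ell-\delta$ on $Q_1$.

The set $\{f_i\le\bar\lambda_i\}$ is covered by $n+1$ sets $\{f_i\le\lambda\}$ with $\lambda\in\mathcal L_i$. So it has measure at most $(n+1)^2m_i=\eta_i/2$. Replace $\bar\lambda_1$ by $\ell-\delta-\sum_{i\ge2}\bar\lambda_i\circ A_i$, which is smaller on $Q_1\supseteq\operatorname{dom}f_1$.

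Taking $\delta=1/j$, we obtain tuples $\lambda^j$ of affine functions with
$$\sum_i\lambda_i^j\circ A_i=\ell-1/j,\qquad|\{f_i<\lambda_i^j\}|\le\eta_i/2.$$

*Step 3.* If a subsequence of $(\lambda^j)$ converges, its limit has the required properties by Fatou's lemma. Otherwise, along a subsequence, $\|\lambda^j\|\to\infty$ and $\lambda^j/\|\lambda^j\|\to\mu\ne0$, where we use any norm on tuples. Then $\sum_i\mu_i\circ A_i=0$. Each point of $\operatorname{dom}f_i$ at which $\mu_i>0$ eventually belongs to $\{f_i<\lambda_i^j\}$. Hence
$$|\operatorname{dom}f_i\cap\{\mu_i>0\}|\le\eta_i/2.\tag{11}$$

Choose $i_0$ with $\mu_{i_0}\ne0$. For $t>0$ put $\ell_{i_0}=\lambda^1_{i_0}+t\mu_{i_0}+1$, and $\ell_i=\lambda_i^1+t\mu_i$ for $i\ne i_0$. Then $\sum_i\ell_i\circ A_i=\ell$.

If $\mu_i=0$, the required bound is already known. If $\mu_i\ne0$, then $\{\mu_i=0\}$ is a null set, and each point with $\mu_i<0$ leaves $\{f_i<\ell_i\}$ as $t\to\infty$. By (11) and dominated convergence, $|\{f_i<\ell_i\}|\le\eta_i$ for all large $t$. □

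We now express Theorem 2 as a formula for the conjugate of a sum, corresponding to Theorems 4 and 5 in [5].

**Corollary 2.** *Assume (9) and put $\eta'=C(\eta_1+\dots+\eta_k)$, with $C$ depending only on the operators. Then for every $p\in\mathbb R^n$*
$$F^*_{\eta'}(p)\le\inf\Big\{\sum_{i=1}^k(f_i)^*_{\eta_i}(q_i):\sum_{i=1}^kA_i^*q_i=p\Big\}\le F_0^*(p)\le F^*(p).$$
*If $F_0^*(p)$ is finite, then some feasible tuple $(q_i)$ has objective value at most $F_0^*(p)$.*

*Proof.* Let $(q_i)$ be feasible and take real numbers $t_i>(f_i)^*_{\eta_i}(q_i)$. If $p^Tx-F(x)>\sum_it_i$, then $x\in Q_1$ and $q_i^TA_ix-f_i(A_ix)>t_i$ for some $i$. Such points form a set of measure at most $\eta'$, which gives the first inequality.

Conversely, let $t\ge F_0^*(p)$ be real and apply Theorem 2 to $\ell(x)=p^Tx-t$. Writing $\ell_i(y)=q_i^Ty-t_i$, we obtain a feasible tuple with $\sum_i(f_i)^*_{\eta_i}(q_i)\le\sum_it_i=t$. □

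For two functions we have $\rho\le2$. This yields the following forms of Fenchel's theorem and of the separation theorem.

**Corollary 3.** *Let $\alpha,\alpha'\in\,]0,1[$, let $c_0$ be the constant of Theorem 2 for two functions on $\mathbb R^n$ with these weights, and let $0<\varepsilon\le c_0$. Put $\eta=(\varepsilon/c_0)^{1/3}$.*

*(i) Let $f,g$ have domains in $[-1,1]^n$ and satisfy $N_\alpha(f),N_{\alpha'}(g)\le\varepsilon$. If $\inf(f+g)$ is finite, there is $q\in\mathbb R^n$ with*
$$\inf_{x\in\mathbb R^n}\big[f(x)+g(x)\big]\le-f^*_\eta(q)-g^*_\eta(-q).$$

*(ii) Let $X,Y\subseteq[-1,1]^n$ be disjoint and satisfy $N_\alpha(X),N_{\alpha'}(Y)\le\varepsilon$. Then there is an affine function $\lambda$ with*
$$|X\cap\{\lambda>0\}|\le\eta\qquad\text{and}\qquad|Y\cap\{\lambda<1\}|\le\eta.$$

*Proof.* For (i), apply Theorem 2 to the constant $\ell=\inf(f+g)$. For (ii), apply it to $\delta_X$, $\delta_Y$ and $\ell=1$. □

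*Remark 3.* If all the defects vanish and $|\operatorname{dom}F|>0$, the conclusion of Theorem 2 holds with all $\eta_i=0$. To see this, apply the theorem with $\eta_i=1/j$. If the resulting tuples were unbounded, Step 3 would give $\mu\ne0$ with $\sum_i\mu_i\circ A_i=0$ and $\mu_i\le0$ almost everywhere on $\operatorname{dom}f_i$. Each $\mu_i\circ A_i$ would then vanish almost everywhere on $\operatorname{dom}F$, which forces $\mu=0$. So a subsequence converges, and Fatou's lemma applies. In this case the classical formula holds exactly for the conjugates $(f_i)_0^*$ and $F_0^*$.

Finally, we show that the bound in (9) has the right order.

**Theorem 3.** *Let $n,k\ge2$. There are $C,\eta_0>0$ such that for every $\eta\in\,]0,\eta_0]^k$ there exist functions $f_i$, with domain $Q_i$ and Lipschitz there, having these properties:*

*(i) $f_2,\dots,f_k$ are convex and $N_{\alpha_1}(f_1)\le C\eta_1\Pi(\eta)$;*

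*(ii) $F\ge1$ everywhere;*

*(iii) any affine functions $\ell_i$ with $|\{f_i<\ell_i\}|\le\eta_i$ for all $i$ satisfy $\sum_i\ell_i(0)\le1/2$.*

*Proof.* Take an independent set $I$ attaining $\Pi(\eta)$. We may assume that it contains an index $i_0\ne1$, because $\{1,2\}$ is independent. Fix $a_i$, $i\in I$, such that the vectors $v_i=A_i^*a_i$ are linearly independent. If $1\notin I$, choose $v_1$ linearly independent of $v_{i_0}$. There are finitely many possibilities for $I$, so these choices can be fixed in advance.

Put $t_i=L\eta_i$, with a constant $L\ge1$ to be chosen. For $i\ge2$ define
$$g_i(y)=\begin{cases}|a_i^Ty|/t_i,&i\in I,\\0,&i\notin I,\end{cases}\qquad f_i=g_i+\delta_{Q_i}.$$
With $\varphi(x)=(|v_1^Tx|/t_1-1)_+$, define
$$f_1=\max\Big\{\varphi,\ 1-\sum_{i\ge2}g_i\circ A_i\Big\}+\delta_{Q_1}.$$
Property (ii) is immediate.

Let $(x,y)$ be a violating pair for $f_1$, and let $z=\alpha_1x+(1-\alpha_1)y$. Since $\varphi$ is convex and $\varphi\le f_1$, we must have $\varphi(z)<f_1(z)\le1$. Hence $|v_i^Tz|\le2t_i$ for all $i\in I$, and also $\varphi(x)<1/\alpha_1$. Using $(x,z)$ as coordinates, we get
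$$N_{\alpha_1}(f_1)\le Ct_1\prod_{i\in I}t_i\le CL^{n+1}\eta_1\Pi(\eta).$$

The sets $Z_i=\{f_i<1/(2k)\}$ are symmetric. When all the $t_i$ are small, we have $|Z_i|\ge ct_i$, with $c$ independent of $L$. For $i\ge2$ this is clear. For $i=1$ it holds because
$$Z_1\supseteq\{x\in Q_1:|v_1^Tx|\le t_1,\ |v_{i_0}^Tx|\ge t_{i_0}\}.$$
Choose $L\ge3/c$ and then $\eta_0$ small. This gives (i), and also $|Z_i|\ge3\eta_i$.

If $\sum_i\ell_i(0)>1/2$, then $\ell_i(0)>1/(2k)$ for some $i$. For this $i$ we have $\ell_i>1/(2k)$ on at least half of $Z_i$. Hence $|\{f_i<\ell_i\}|\ge3\eta_i/2$, which proves (iii). □

*Remark 4.* In this example the primal value is at least $1$, while the dual value formed with the $\eta_i$-conjugates is at most $1/2$. Taking all the $\eta_i$ equal shows that the exponent $1/(\rho+1)$ cannot be increased. If all the operators are the identity, any index can play the role of the first. In that case, for $n,k\ge2$, each of the $k$ bounds in (9) is optimal up to a constant factor.

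*Remark 5.* The operators are assumed surjective because the range of any other operator is a null set, on which a function can be changed without affecting its defect. Our results also use bounded domains and disregard null sets. They therefore complement the exact statements of [5] and do not contain them.

## 5 Conclusions

We have measured the failure of near convexity by the measure of the violating pairs, and the failure of almost convexity by the total depth of the missing points. For sets filling a fixed fraction of a convex body, the two quantities are linearly equivalent. From this we derived Fenchel duality and the formula for the conjugate of a sum, up to exceptional sets, for Borel functions with domains in cubes which satisfy Jensen's inequality only for most pairs. The measure of the exceptional sets is governed by the rank $\rho$ of the surjective operators involved. The exponent $1/(\rho+1)$ is optimal whenever the dimension and the number of summands are at least two.
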